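# On the Exact Error of LSTD with Random Features for Arbitrary Data, and Its Stability Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-Squares Temporal Difference (LSTD) learning with random features is a tractable model of how network width affects policy evaluation. Brellmann, Berthier, Filliat and Frehse derived an asymptotic formula for its Bellman error, for on-policy data with a uniformly positive definite empirical transition model. They left the off-policy case open. In this paper, we prove a non-asymptotic version of the formula for arbitrary datasets and arbitrary quadratic losses. Positive definiteness is replaced by one scalar inequality, $\rho<1$. The error bound is multiplicative and has the optimal order $N^{-1/2}$ in the number of features. Its constants do not depend on the regularization or the discount factor. We also prove a converse: in the proportional regime, the LSTD weights can stay bounded only if an approximate form of the inequality holds. For models made of independent copies of a fixed problem, the two results give an exact dichotomy. As an application, we show that the double descent peak can widen into a whole interval of widths on which the error diverges, even at fixed positive regularization.

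## 1 Introduction

Temporal Difference (TD) methods are often run with networks that have as many parameters as there are observed states, or more. Classical guarantees, which fix the features and let the sample size grow, say little about this regime. Regularized LSTD (Bradtke & Barto, 1996) with random features (Rahimi & Recht, 2007) is simple enough to allow exact answers.

Brellmann, Berthier, Filliat & Frehse (2024), henceforth BBFF, gave such an answer. Their main result, Theorem 5.3, is a deterministic limit for the Mean-Squared Bellman Error (MSBE) when the numbers $N$ of features and $m$ of visited states grow proportionally. It requires fixed regularization and an empirical transition model close to the stationary one. Above all, it requires the symmetric part of that model to be uniformly positive definite, because the proof rests on an a priori bound for a non-symmetric resolvent. Off-policy data need not give a positive semi-definite model, and then no such bound exists.

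**Contributions.**

1. We prove the formula with no definiteness or coverage assumption (Theorem 5.1). The bound holds at finite $N$, is relative to the size of the loss, and allows arbitrarily small regularization. The stability condition it requires is a scalar inequality $\rho<1$.
2. We show that this condition is necessary, up to asymptotically negligible errors, in the proportional regime with bounded spectrum (Theorem 5.2).
3. We show that the condition is automatic for positive semi-definite models (Proposition 5.3). We deduce the Bellman error limits of BBFF with rates, after correcting a normalization in their hypotheses (Corollary 5.4).
4. We compute the stability threshold for disjoint transitions (Section 6). With $n$ transitions, discount $\gamma$ and small regularization, the error diverges throughout $(1+\gamma^2)^{-1}<N/n<1+\gamma^2$.

## 2 Related Work

**Random features in regression.** Louart, Liao & Couillet (2018) treated the case $\gamma=0$ with fixed data, and Jacot et al. (2020) interpreted the correction as an effective ridge. Non-asymptotic multiplicative equivalents were obtained by Cheng & Montanari (2024), Misiakiewicz & Saeed (2024) and Defilippis, Loureiro & Misiakiewicz (2024). These works concern positive semi-definite matrices. Our Assumption 1 is a finite-moment variant of their concentration hypotheses.

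We borrow from Cheng and Montanari the idea of passing from the population resolvent to the empirical one by inserting one sample at a time, along an approximate martingale. Our addition is a closed system of estimates for Gram matrices along this path, which removes the need for an a priori resolvent bound.

**Over-parameterized TD learning.** Xiao et al. (2022) describe over-parameterized TD fixed points. Thomas (2022) studies the spectrum of the off-policy TD operator for particular random models. To our knowledge, BBFF remains the strongest result on the exact error of random feature LSTD for a given dataset. Expression (4) below is theirs, in different coordinates. Our contribution concerns when it is valid and how accurate it is.

**Non-Hermitian random matrices.** Belinschi et al. (2021) study outliers of polynomials in deterministic matrices and matrices with independent entries. Akemann, Byun & Kang (2021) find the limiting spectrum of a complex Gaussian non-Hermitian Wishart matrix. These results concern eigenvalues, whereas we need the solution of a linear system whose features have dependent coordinates. Our converse uses the classical Hermitization method (Girko, 1984; Feinberg & Zee, 1997).

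## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. A scalar added to a matrix stands for a multiple of the identity.

**Markov Reward Processes.** The state space $\mathcal S$ has $p$ elements, and $e_s\in\mathbb R^p$ is the indicator of state $s$. The process has transition matrix $P$, stationary distribution $\pi$, mean reward $\bar r$ and discount $\gamma\in[0,1)$. Its value function is $v^\star=(I-\gamma P)^{-1}\bar r$. We set $D_\pi=\operatorname{diag}(\pi)$.

A dataset is any fixed list of transitions $(s_j,r_j,s_j')_{j\le n}$. It visits $m$ distinct states. We let $c(s)$ and $c'(s)$ count the occurrences of $s$ among the $s_j$ and among the $s_j'$.

**Quadratic Losses.** We measure an estimate $v\in\mathbb R^p$ by $\mathcal L(v)=\|y-Lv\|^2$, for deterministic $L$ and $y$. Three choices are standard.

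- The true MSBE has $L=D_\pi^{1/2}(I-\gamma P)$ and $y=D_\pi^{1/2}\bar r$.
- The value error has $L=D_\pi^{1/2}$ and $y=Lv^\star$.
- The empirical MSBE has rows $L_j=n^{-1/2}(e_{s_j}-\gamma e_{s_j'})^T$ and $y_j=n^{-1/2}r_j$.

## 4 System Model

### 4.1 Regularized LSTD with Random Features

Let $x_1,\dots,x_N$ be independent copies of a random vector $x\in\mathbb R^p$, which lists the values of one feature on all states. Put $K=\mathbb E[xx^T]$ and $X=N^{-1/2}[x_1,\dots,x_N]$. The data enter through

$$A=\frac1n\sum_{j}e_{s_j}(e_{s_j}-\gamma e_{s_j'})^T,\qquad b=\frac1n\sum_j r_je_{s_j}.\tag{1}$$

For $\lambda>0$, the LSTD weights and value estimate are

$$\hat\theta=(X^TAX+\lambda)^{-1}X^Tb,\qquad \hat v=X\hat\theta .\tag{2}$$

If the inverse does not exist, we set $\|\hat\theta\|=\|\hat v\|=\infty$.

Our two theorems hold for **every** deterministic $A\in\mathbb R^{p\times p}$ and $b\in\mathbb R^p$. They therefore also cover importance weights, eligibility traces and state-action values.

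**Assumption 1 (Concentration of Quadratic Forms).** There are $q\ge2$, $\beta\ge1$ and a matrix $\Gamma\succeq K$ such that, for every matrix $Y$,

$$\|x^TYx-\operatorname{Tr}(KY)\|_{L^{2q}}\le\beta\,\|\Gamma^{1/2}Y\Gamma^{1/2}\|_F .$$

The basic case is $\Gamma=K$. Allowing a larger $\Gamma$ includes all the features of BBFF, even when $K$ is singular (proof in Appendix C).

**Lemma 4.1.** Let the columns of $S\in\mathbb R^{d\times p}$ represent the states. Let $x=\sigma(S^T\varphi(w))$, where $w\sim\mathcal N(0,I_d)$ and $\sigma,\varphi$ are Lipschitz and act entrywise. Put $\ell=\operatorname{Lip}(\sigma)\operatorname{Lip}(\varphi)\|S\|$. For every $q\ge2$, Assumption 1 holds with $\Gamma=K+\ell^2I$ and $\beta=Cq$, where $C$ is absolute. If $K\succeq c\ell^2I$, it also holds with $\Gamma=K$ and $\beta=Cq(1+1/c)$.

### 4.2 Stable Roots

Let $B=K^{1/2}AK^{1/2}$. For real $\kappa\ne0$ such that $B+\kappa$ is invertible, define

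$$T=(AK+\kappa)^{-1}A,\qquad u=(AK+\kappa)^{-1}b,\qquad T_\Gamma=\Gamma^{1/2}T\Gamma^{1/2}.$$

In particular, $T_K=(B+\kappa)^{-1}B$. We call $\kappa$ a **stable root** if

$$\kappa\Big(1-\frac1N\operatorname{Tr}T_K\Big)=\lambda\qquad\text{and}\qquad\rho:=\frac1N\|T_K\|_F^2<1 .\tag{3}$$

Its **margin** is $g=1-\rho$. We allow $\kappa$ to be negative.

There is at most one stable root. Indeed, subtracting the equations for two roots gives $(\kappa-\kappa')\big(1-\frac1N\operatorname{Tr}(T_KT_K')\big)=0$. If both are stable, the second factor is positive by Cauchy–Schwarz.

## 5 Non-Asymptotic Analysis of Regularized LSTD

### 5.1 A Deterministic Equivalent for Arbitrary Data

Given a stable root, the predicted loss is

$$\overline{\mathcal L}=\mathcal L(Ku)+\frac{u^TKu\;\|L(I-KT)K^{1/2}\|_F^2}{N(1-\rho)} .\tag{4}$$

The first term is the loss of kernel LSTD with regularization $\kappa$. The second is the variance caused by sampling the features. Our main result is proved in Appendix A.

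**Theorem 5.1 (Deterministic Equivalent).** Let Assumption 1 hold, and let $\kappa$ be a stable root with margin $g$ and $\|T_\Gamma\|_F^2\le\beta N$. Put

$$F=N^{-1/2}\,\|\Gamma^{1/2}u\|\;L(I-KT)\Gamma^{1/2}.$$

Take any positive number $\mathcal R\ge\mathcal L(Ku)+\|F\|_F^2$, and let

$$\varepsilon=\frac{1+\|T_\Gamma\|}{\sqrt N}+\frac{\|F\|}{\sqrt{\mathcal R}} .$$

There is a constant $C$, depending only on $q$ and $\beta$, with the following property. For every $t\in(0,1]$, with probability at least $1-\big(Cg^{-C}\varepsilon/t\big)^q$, the inverse in (2) exists and

$$|\mathcal L(\hat v)-\overline{\mathcal L}|\le t\,\mathcal R .$$

**Remark 1 (Multiplicative form).** If $\Gamma=K$, the bound on $\|T_\Gamma\|_F$ follows from stability, and we may take $\mathcal R=\overline{\mathcal L}$. For $F\neq0$ this gives

$$\frac{\mathcal L(\hat v)}{\overline{\mathcal L}}=1+O_{\mathbb P}\Big(g^{-C}\Big[\frac{1+\|T_K\|}{\sqrt N}+\frac1{\sqrt{r_{\rm eff}}}\Big]\Big),\qquad r_{\rm eff}=\frac{\|F\|_F^2}{\|F\|^2}.$$

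Here $r_{\rm eff}$ is the effective number of directions over which the loss averages. No relation among $N,m,n,p$ is imposed, and the margin may vanish like a small power of $1/N$.

**Remark 2 (Both terms are needed).** Take $x\sim\mathcal N(0,I)$, $A=e_1e_1^T$, $b=e_1$ and $\mathcal L(v)=\sum_{s=2}^{k+1}v_s^2$, so that $r_{\rm eff}=k$. As $\lambda\downarrow0$, the loss tends to a ratio $\chi_k^2/\chi_N^2$ of independent chi-squared variables. Its relative fluctuations have order $N^{-1/2}+k^{-1/2}$.

**Remark 3 (Notation of BBFF).** Their regularization parameter is $N\lambda/m$, and their correction factor is $\delta=\kappa/\lambda-1$. Their matrix $\Theta_{\mathcal S}(U_n-\gamma V_n)^T$ is $KT$, and the normalized trace in their denominators is $\rho$. With these substitutions, (4) is the expression in their Theorem 5.2 for the empirical MSBE and in their Theorem 5.3 for the true MSBE.

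### 5.2 Stability Is Necessary

Bounded weights force (3) to have an approximate solution with a positive margin (proof in Appendix B).

**Theorem 5.2 (Converse).** Consider a sequence of problems with $N\to\infty$, $K$ invertible and $b\ne0$. Suppose that Assumption 1 holds with $\Gamma=K$, $q=2$ and a fixed $\beta$, and that $p/N$, $\|B\|$ and $\lambda$ are at most $\beta$. Suppose also that, for some $R\ge1$,

$$\limsup_{N\to\infty}\ \mathbb P\big(\|\hat\theta\|\le R\|K^{1/2}b\|\big)>0 .$$

Then, along a subsequence, there are bounded real numbers $\kappa$ and matrices $Y$ such that

$$\|Y(B+\kappa)-B\|_F=o(\sqrt N),\qquad\kappa\Big(1-\frac{\operatorname{Tr}Y}N\Big)=\lambda+o(1),\qquad\frac{\|Y\|_F^2}N\le1-\frac1{40\beta^4R^2}.$$

If the two error terms were zero, $\kappa$ would be a stable root with $T_K=Y$.

### 5.3 On-Policy Data and the Double Asymptotic Regime

The results of this subsection are proved in Appendix C.

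**Proposition 5.3 (Automatic Stability).** Suppose that $A+A^T\succeq0$. For every $\lambda>0$ there is a stable root, and it satisfies

$$\lambda\le\kappa\le\lambda+\frac{\|B\|_*}N,\qquad\|T_K\|\le1,\qquad g\ge\max\Big\{\frac\lambda\kappa,\ 1-\frac{\operatorname{rank}A}N\Big\}.$$

The matrix (1) satisfies the hypothesis whenever $c(s)\ge\gamma^2c'(s)$ for all $s$.

Along a single trajectory, the condition on the counts can fail only at the final state. Moreover, (1) gives $\|B\|_*\le2\max_sK_{ss}$. Hence $g\ge1/3$ as soon as $N\lambda\ge\max_sK_{ss}$ or $N\ge2m$. The constant in Remark 1 is then independent of the discount and of the visit frequencies.

**Remark 4 (A normalization in BBFF).** Their Assumption 2 bounds the eigenvalues of the symmetric part of $A$, on the visited states, from below by a constant. Since $\operatorname{Tr}A\le1$, the smallest of these eigenvalues is at most $1/m$. The assumption therefore cannot hold as $m\to\infty$. We read it as a condition on $mA$. We rescale their Assumption 3 in the same way, to $m\|A-D_\pi(I-\gamma P)\|=O(m^{-1/2})$.

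**Corollary 5.4 (Double Asymptotic Regime).** Let $N\asymp m\asymp p\asymp d\to\infty$ with $N\lambda$ bounded below. Take the features of Lemma 4.1 with $\sigma,\varphi,\gamma$ fixed, and let $\|S\|$ and the rewards be bounded. Suppose that the eigenvalues of $m(A+A^T)/2$ on the visited states lie in a fixed interval $[\xi_-,\xi_+]\subset(0,\infty)$.

Write $\mathbb Ex=\bar x_{\rm in}+\bar x_{\rm out}$, with the two parts supported on the visited and the unvisited states. For any of the three losses of Section 3, put

$$\zeta=N^{-1/2}+\|L\|+\frac{\|L\bar x_{\rm out}\|}{1+\|\bar x_{\rm in}\|}.$$

If $\zeta\to0$, then $|\mathcal L(\hat v)-\overline{\mathcal L}|/(1+\overline{\mathcal L})=O_{\mathbb P}(\zeta)$. If $\zeta$ decays polynomially in $N$, this ratio tends to zero almost surely. In particular:

1. For the empirical MSBE, $\zeta=O(m^{-1/4})$.
2. For the true MSBE under the rescaled Assumption 3 of BBFF, $\zeta=O(m^{-1/4})$.
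3. For the true MSBE or the value error, $\zeta=O(\max_s\sqrt{\pi(s)})$ whenever $\|\bar x_{\rm out}\|=O(1+\|\bar x_{\rm in}\|)$.

The last case includes ReLU features with Gaussian weights and states of comparable norms. It allows a constant fraction of the stationary mass to be unvisited.

## 6 The Stability Threshold

For a model made of many copies of one finite problem, Theorems 5.1 and 5.2 leave no gap (proof in Appendix C).

**Corollary 6.1 (Dichotomy).** Fix $\lambda>0$, a square matrix $A_0$ and a matrix $K_0\succ0$. Let $A=I_k\otimes A_0$, $K=I_k\otimes K_0$ and $b\neq0$, with $N\to\infty$ and $k/N\to\chi\in(0,\infty)$. Let Assumption 1 hold with $\Gamma=K$ and fixed $q,\beta$. With $B_0=K_0^{1/2}A_0K_0^{1/2}$ and $T_0=(B_0+\kappa)^{-1}B_0$, consider

$$\kappa(1-\chi\operatorname{Tr}T_0)=\lambda,\qquad\chi\|T_0\|_F^2<1 .\tag{5}$$

1. If (5) has a real solution, then $\|\hat v\|/\|b\|=O_{\mathbb P}(1)$. Moreover, $\mathcal L(\hat v)/\overline{\mathcal L}=1+O_{\mathbb P}(N^{-1/2})$ whenever $L$ is square with bounded condition number.
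2. Otherwise, $\|\hat v\|/\|b\|\to\infty$ in probability.

**Disjoint Transitions.** Take $n$ transitions whose $2n$ endpoints are distinct and make up $\mathcal S$, and let $x\sim\mathcal N(0,I)$. This is an extreme case of poor coverage, since no next state is ever a starting state. After multiplying (1) by $n$, Corollary 6.1 applies with $k=n$, $K_0=I_2$ and

$$A_0=\begin{pmatrix}1&-\gamma\\0&0\end{pmatrix}.$$

Since $A_0^2=A_0$, we have $T_0=A_0/w$ with $w=1+\kappa$. Condition (5) becomes

$$w+\chi/w=1+\chi+\lambda,\qquad w^2>\chi(1+\gamma^2).$$

Both roots of the equation are positive, and its left side increases for $w\ge\sqrt\chi$. A stable root therefore exists exactly when

$$\lambda>\lambda_c(\chi):=\frac{2+\gamma^2}{\sqrt{1+\gamma^2}}\sqrt\chi-1-\chi .$$

The threshold $\lambda_c$ is positive precisely for $(1+\gamma^2)^{-1}<\chi<1+\gamma^2$, and its maximum is $\gamma^4/(4+4\gamma^2)$. For $0<\lambda\le\lambda_c(\chi)$ and rewards of order one, the value error $\|\hat v-v^\star\|^2/p$ diverges in probability. At $\gamma=0$, the interval shrinks to the usual interpolation point $N=n$.

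The fixed-point equation of BBFF still has a unique positive solution when $\lambda<\lambda_c$, but the variance it predicts is negative. The number $-\lambda_c$ agrees, after rescaling, with the left edge of the spectral ellipse found by Akemann, Byun & Kang (2021) for the complex Gaussian analogue of this example.

## 7 Conclusion

The scalar $\rho$ governs LSTD with random features on arbitrary data. Below one, it yields the loss to relative accuracy $N^{-1/2}$ when $\|T_K\|$ is bounded and the loss averages over enough directions. When no approximate root has $\rho$ bounded away from one, the weights diverge.

Three limitations remain. We have not optimized the power of the margin in Theorem 5.1. The converse assumes $\Gamma=K$ and bounded $\|B\|$. Finally, our results describe the LSTD solution, and do not say whether off-policy TD iterations converge to it.

## Appendix A: Proof of Theorem 5.1

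We place the resolvent, the solution and the residual in one block matrix, and follow this matrix as the features are inserted. Auxiliary symbols are local to each appendix.

Let $\nu=N^{-1/2}$. Let $\Pi$ be an orthogonal projection, and put $\Pi^\perp=I-\Pi$. Let $z_1,\dots,z_N$ be independent copies of a random vector $z=\Pi z$ such that $J=\mathbb E[zz^T]\preceq I$ and

$$\|z^TYz-\operatorname{Tr}(JY)\|_{L^{2q}}\le\beta\|\Pi Y\Pi\|_F\quad\text{for all }Y.\tag{6}$$

Applying (6) to $Y^TY$ gives

$$\big\|\,\|Yz\|^2\,\big\|_{L^{2q}}\le(1+\beta)\|Y\Pi\|_F^2 .\tag{7}$$

**Lemma A.1.** Let $M_0$ be a deterministic square matrix and let $a\ne0$ be real. Suppose that

$$\|M_0\|_F^2\le\beta+2,\qquad a^{-1}+\nu\operatorname{Tr}(JM_0)=1,\qquad\rho:=\operatorname{Tr}(JM_0^TJM_0)=1-g<1 .$$

Let $\varepsilon\ge\nu+\|M_0\Pi\|$ and $\Xi=\nu\sum_{i\le N}(az_iz_i^T-J)$. There is $C=C(q,\beta)$ such that the following holds for each $t\in(0,1]$, with probability at least $1-(Cg^{-C}\varepsilon/t)^q$. The matrix $I+\Xi M_0$ is invertible, and $M_N=M_0(I+\Xi M_0)^{-1}$ satisfies

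$$\Big|\,\|\Pi^\perp M_N\Pi^\perp\|_F^2-\|\Pi^\perp M_0\Pi^\perp\|_F^2-\frac{\|\Pi^\perp M_0J^{1/2}\|_F^2\,\|J^{1/2}M_0\Pi^\perp\|_F^2}{g}\,\Big|\le t .\tag{8}$$

*Proof.* Implicit constants depend only on $q$ and $\beta$. Put $\mu_k=(1-\rho k/N)^{-1/2}\in[1,g^{-1/2}]$. We may assume $\varepsilon g^{-1/2}\le c_0$ for a small constant $c_0$, since otherwise the claim is empty for large $C$. Thus $\nu\mu_k\le c_0$ for all $k\le N$.

**Step 1: the deterministic path.** Let $Q$ and $Q'$ range over the three positive semi-definite contractions $I$, $J$ and $\Pi^\perp$. Define

$$G_0^Q=M_0^TQM_0,\qquad\bar G_k^Q=G_0^Q+\tfrac kN\,\mu_k^2\operatorname{Tr}(JG_0^Q)\,G_0^J .$$

Since $\operatorname{Tr}(JG_0^J)=\rho$, we have $\bar G_k^J=\mu_k^2G_0^J$ and $\operatorname{Tr}(J\bar G_k^Q)=\mu_k^2\operatorname{Tr}(JG_0^Q)$. Also,

$$\tfrac{k+1}N\mu_{k+1}^2-\tfrac kN\mu_k^2=\nu^2\mu_k^2\mu_{k+1}^2=\nu^2\mu_k^4+O(\nu^4\mu_k^6).$$

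Together with $\|G_0^Q\Pi\|_F\le\|M_0\|_F\|M_0\Pi\|$, these identities give

$$\|\bar G_k^Q\|_*\lesssim\mu_k^2,\qquad\|\bar G_k^Q\Pi\|_F\lesssim\mu_k^2\varepsilon,\qquad\big\|\bar G_{k+1}^Q-\bar G_k^Q-\nu^2\operatorname{Tr}(J\bar G_k^Q)\bar G_k^J\big\|_*\lesssim\nu^4\mu_k^6 .\tag{9}$$

**Step 2: the random path.** We construct matrices $M_k$, depending on $z_1,\dots,z_k$, by induction. Given $M_k$, put $G_k^Q=M_k^TQM_k$ and collect the errors in one vector:

$$\mathcal E_k=\Big(\operatorname{Tr}\big(J(M_k-M_0)\big),\ \ \big(G_k^Q-\bar G_k^Q\big)_Q,\ \ \big(\operatorname{Tr}(Q'(G_k^Q-\bar G_k^Q))\big)_{Q,Q'}\Big).$$

We give it the Euclidean norm, using the Frobenius norm on its matrix components. Note that $\mathcal E_0=0$. The construction stops at the first index $\tau$ such that $\|\mathcal E_\tau\|>1$ or $\tau=N$.

Fix $k<\tau$, and write $M=M_k$, $z=z_{k+1}$, $\mu=\mu_k$ and

$$\xi=\xi_k=\|\mathcal E_k\|+\mu^3\varepsilon .$$

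Until Step 5, expectations and $L^r$ norms are conditional on $z_1,\dots,z_k$. Since $\|M\|_F^2=\operatorname{Tr}G_k^I$, the bounds (9) give

$$\|M\|_F\lesssim\mu,\qquad\|G_k^Q\Pi\|_F\lesssim\xi,\qquad\nu\mu^3\le\xi .\tag{10}$$

For small $c_0$, the matrix $R=(I-\nu JM)^{-1}$ exists and $\|R\|\le2$. Put $\tilde M=MR$. Then $R=I+\nu J\tilde M$ and $\tilde M-M=\nu MJ\tilde M$, so

$$R\Pi=\Pi R\Pi,\qquad\|\tilde M\|_F\lesssim\mu,\qquad\|R-I\|_F\lesssim\nu\mu,\qquad\|\tilde M-M\|_*\lesssim\nu\mu^2 .\tag{11}$$

Let $d=a^{-1}+\nu z^T\tilde Mz$. Call the step *good* if $|d-1|\le1/2$. Set $\psi=1/d$ on a good step and $\psi=1$ otherwise. Define

$$U=\nu(\psi Rzz^T-J)\tilde M,\qquad M_{k+1}=M(I-U).$$

We have $I+\nu(azz^T-J)M=(I+\nu azz^T\tilde M)R^{-1}$. On a good step, the Sherman–Morrison formula shows that the inverse of this matrix is $I-U$. By induction, if $\tau=N$ and all steps are good, then $I+\Xi M_0$ is invertible and $M_N=M_0(I+\Xi M_0)^{-1}$.

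The hypothesis on $a$ gives $\mathbb Ed-1=\nu\operatorname{Tr}(J(\tilde M-M_0))$. Hence $|\mathbb Ed-1|\lesssim\nu(\|\mathcal E_k\|+\nu\mu^2)$. On good and bad steps alike,

$$0<\psi\le2,\qquad|\psi-1|\le2|d-1|,\qquad|\psi+d-2|\le2(d-1)^2 .$$

Using (6), we conclude that

$$\|d-1\|_{L^{2q}}+\|\psi-1\|_{L^{2q}}\lesssim\nu\mu,\qquad|\mathbb E\psi-1|\lesssim\nu\xi .\tag{12}$$

The next two steps prove the one-step estimates

$$\big\|\mathbb E[\mathcal E_{k+1}-\mathcal E_k]\big\|\lesssim\nu^2\mu^2\xi,\qquad\big\|\,\|\mathcal E_{k+1}-\mathcal E_k\|\,\big\|_{L^q}\lesssim\nu\mu\xi .\tag{13}$$

**Step 3: the trace component.** Put $Y=\tilde MJ\tilde M$, $w=z^TYz$ and $\bar w=\mathbb Ew$. Then $|\bar w|\lesssim\mu^2$. Hölder's inequality for the Schatten norm $S_4$, with (10) and (11), gives

$$\|\Pi Y\Pi\|_F\le\|\tilde M\Pi\|_{S_4}^2\le4\|M\Pi\|_{S_4}^2=4\|\Pi G_k^I\Pi\|_F\lesssim\xi .$$

Thus $\|w-\bar w\|_{L^{2q}}\lesssim\xi$. Moreover, $\bar w-\operatorname{Tr}(JMJ\tilde M)=\nu\operatorname{Tr}(JMJY)=O(\nu\mu\xi)$. The increment of the first component is therefore

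$$-\operatorname{Tr}(JMU)=-\nu\big[(w-\bar w)+(\psi-1)(w-\bar w)+(\psi-1)\bar w+O(\nu\mu\xi)\big].$$

By (12), its mean is $O(\nu^2\mu^2\xi)$. Its $L^q$ norm is $O(\nu\xi+\nu^2\mu^3)=O(\nu\xi)$. This proves (13) for that component.

**Step 4: the Gram components.** Write $G=G_k^Q$ and $f=\tilde M^Tz$. Then $U=\nu(\psi Rzf^T-J\tilde M)$, and

$$G_{k+1}^Q-G=-GU-U^TG+U^TGU .$$

For a random matrix, let $\|\cdot\|_{*,q}$ denote the $L^q$ norm of its nuclear norm. By (7), (10) and (11), the $L^{4q}$ norms of $\|f\|$ and $\|GRz\|$ are $O(\mu)$ and $O(\xi)$, respectively. Also $\|GJ\tilde M\|_*\le\|G\Pi\|_F\|\tilde M\|_F$. It follows that

$$\|GU\|_{*,q}\lesssim\nu\mu\xi .$$

Testing against unit vectors and using (7) and (12) gives $\|\mathbb E[(\psi-1)zz^T]\|\lesssim\nu\mu$. Hence

$$\|\mathbb E[GU]\|_*\le\nu\,\|G\Pi\|_F\,\big\|R\,\mathbb E[\psi zz^T]-J\big\|\,\|\tilde M\|_F\lesssim\nu^2\mu^2\xi .$$

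For the quadratic term, put $f'=\tilde M^TJGRz$. Then

$$\nu^{-2}U^TGU=\psi^2(z^TR^TGRz)\,ff^T-\psi\,(ff'^T+f'f^T)+\tilde M^TJGJ\tilde M .$$

The last two terms are $O(\mu^2\xi)$ in $\|\cdot\|_{*,q}$. By (6), the fluctuation of $z^TR^TGRz$ is $O(\xi)$ in $L^{2q}$. Its mean differs from $\operatorname{Tr}(JG)$ by at most

$$\|RJR^T-J\|_F\,\|\Pi G\Pi\|_F\lesssim\nu\mu\xi .$$

Since $\operatorname{Tr}(JG)\lesssim\mu^2$, the bounds (12) give $\|\psi^2z^TR^TGRz-\operatorname{Tr}(JG)\|_{L^{2q}}\lesssim\xi+\nu\mu^3\lesssim\xi$. Therefore

$$\big\|U^TGU-\nu^2\operatorname{Tr}(JG)ff^T\big\|_{*,q}\lesssim\nu^2\mu^2\xi .$$

Finally, $\mathbb E[ff^T]=\tilde M^TJ\tilde M$ differs from $G_k^J$ by $O(\nu\mu^3)$ in nuclear norm. Collecting terms and using $\nu\mu^3\le\xi$, we obtain

$$\big\|\mathbb E[G_{k+1}^Q-G_k^Q]-\nu^2\operatorname{Tr}(JG_k^Q)G_k^J\big\|_*\lesssim\nu^2\mu^2\xi,\qquad\|G_{k+1}^Q-G_k^Q\|_{*,q}\lesssim\nu\mu\xi .\tag{14}$$

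The leading terms in (14) and (9) differ by $\nu^2$ times

$$\operatorname{Tr}\big(J(G_k^Q-\bar G_k^Q)\big)\,G_k^J+\operatorname{Tr}(J\bar G_k^Q)\,(G_k^J-\bar G_k^J).$$

The Frobenius norm of this matrix and its trace against each $Q'$ are $O(\mu^2\|\mathcal E_k\|)$. All other errors are bounded in nuclear norm, which dominates both quantities. The remainder in (9) is $O(\nu^2\mu^2\xi)$, and the whole increment of $\bar G_k^Q$ is $O(\nu^2\mu^4)=O(\nu\mu\xi)$. This completes the proof of (13).

**Step 5: summation.** For martingale differences $D_j$ in a Hilbert space and $q\ge2$, the inequality of Burkholder (1988) and Minkowski's inequality give

$$\Big\|\sum_jD_j\Big\|_{L^q}\le(q-1)\Big(\sum_j\|D_j\|_{L^q}^2\Big)^{1/2}.$$

Put $h_k=\|\,\|\mathcal E_{k\wedge\tau}\|\,\|_{L^q}+g^{-3/2}\varepsilon$, $w_k=\nu^2\mu_k^2$ and $W_k=\sum_{j<k}w_j$. The Doob decomposition of the stopped process and (13) yield

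$$h_k\le h_0+C_1\sum_{j<k}w_jh_j+C_1\Big(\sum_{j<k}w_jh_j^2\Big)^{1/2}.$$

Choose $C_2$ such that $C_1/C_2+C_1/\sqrt{2C_2}\le1/2$. Since $\sum_{j<k}w_je^{cW_j}\le e^{cW_k}/c$ for every $c>0$, induction gives $h_k\le2h_0e^{C_2W_k}$. Moreover,

$$W_N\le\int_0^1\frac{ds}{1-\rho s}\le1+\log(1/g).$$

Thus $h_N\le Cg^{-C}\varepsilon$, and Markov's inequality gives $\mathbb P(\|\mathcal E_\tau\|>t)\le(Cg^{-C}\varepsilon/t)^q$.

By (12), the probability of a bad step before $\tau$ is at most

$$CN(\nu g^{-1/2})^{2q}\le C(\varepsilon/g)^q,$$

where we used $q\ge2$. Outside these two events, $\tau=N$, all steps are good, and $\|\mathcal E_N\|\le t$. The component $Q=Q'=\Pi^\perp$ is (8). ∎

*Proof of Theorem 5.1.* Almost surely, $x_i$ lies in the range of $K$, and hence in that of $\Gamma$. Let $z_i=\Gamma^{-1/2}x_i$, using the pseudo-inverse if necessary. Then $x_i=\Gamma^{1/2}z_i$, $J\preceq I$ and $\Gamma^{1/2}J\Gamma^{1/2}=K$. Take $a=\kappa/\lambda$ and

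$$M_0=\begin{pmatrix}\nu T_\Gamma&\Gamma^{1/2}u/\|\Gamma^{1/2}u\|\\[2pt] F/\sqrt{\mathcal R}&(y-LKu)/\sqrt{\mathcal R}\end{pmatrix},$$

with upper right block zero if $\Gamma^{1/2}u=0$. Pad $M_0$ with zero columns to make it square, and pad the $z_i$ with zeros. Let $\Pi$ project onto the first $p$ coordinates.

Assumption 1 gives (6). The other hypotheses of Lemma A.1 also hold:

- $\|M_0\|_F^2\le\beta+2$ and $\nu+\|M_0\Pi\|\le\varepsilon$;
- $a^{-1}+\nu\operatorname{Tr}(JM_0)=\lambda/\kappa+\frac1N\operatorname{Tr}T_K=1$;
- $\operatorname{Tr}(JM_0^TJM_0)=\frac1N\|T_K\|_F^2=\rho$.

Let $\Delta=aXX^T-K$. Identifying $\Xi$ with its upper left block, we have $\Delta=\nu\Gamma^{1/2}\Xi\Gamma^{1/2}$. Then

$$a(AXX^T+\lambda)=(AK+\kappa)(I+T\Delta),\qquad\det(I+T\Delta)=\det(I+\Xi M_0).$$

So the inverse in (2) exists on the event of Lemma A.1. On that event,

$$\hat v=XX^T(AXX^T+\lambda)^{-1}b=(K+\Delta)(I+T\Delta)^{-1}u=Ku+(I-KT)\Delta(I+T\Delta)^{-1}u .$$

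Compare this with $M_N=M_0-M_0\Xi(I+M_0\Xi)^{-1}M_0$, using

$$\Delta(I+T\Delta)^{-1}=\nu\Gamma^{1/2}\Xi(I+\nu T_\Gamma\Xi)^{-1}\Gamma^{1/2}.$$

The lower right block of $M_N$ is $(y-L\hat v)/\sqrt{\mathcal R}$. Thus the first term in (8) is $\mathcal L(\hat v)/\mathcal R$, and the two subtracted terms add up to $\overline{\mathcal L}/\mathcal R$. ∎

## Appendix B: Proof of Theorem 5.2

We regularize the singular values of the LSTD matrix at a fixed scale $\eta\in(0,1]$, derive the corresponding fixed-point equations, and then let $\eta\downarrow0$. The notation $o(1)$ refers to $N\to\infty$ at fixed $\eta$. The notation $\tilde O$ hides powers of $\log N$ and constants depending on $\eta$ and $\beta$.

Put $z_i=K^{-1/2}x_i$, $Z=K^{-1/2}X$ and $H=Z^TBZ+\lambda$. Then (6) and (7) hold with $J=\Pi=I$ and $q=2$. Scale $b$ so that $h=K^{1/2}b$ is a unit vector. The LSTD equation becomes $H\hat\theta=Z^Th$.

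We use the matrix Rosenthal inequality (Chen, Gittens & Tropp, 2012, Theorem A.1). For independent positive semi-definite $p\times p$ matrices $W_i$, it gives

$$\Big\|\,\big\|\textstyle\sum_iW_i\big\|\,\Big\|_{L^4}\le C\big\|\textstyle\sum_i\mathbb EW_i\big\|+C\log(2p)\,\big\|\max_i\|W_i\|\big\|_{L^4}.$$

By (6), $\|\max_i\|z_i\|^2\|_{L^4}\le p+\beta N^{1/4}\sqrt p$. Hence $\|Z\|^2$ is $\tilde O(1)$ in $L^4$.

**Step 1: Hermitization.** Define $\mathbf Z=I_2\otimes Z$ and

$$\Lambda=\begin{pmatrix}\eta&\lambda\\-\lambda&\eta\end{pmatrix},\qquad\mathbf B=\begin{pmatrix}0&B\\-B^T&0\end{pmatrix},\qquad\mathbf H=\Lambda\otimes I_N+\mathbf Z^T\mathbf B\mathbf Z,\qquad\mathbf V=\mathbf Z\mathbf H^{-1}\mathbf Z^T .$$

The matrix $\mathbf H-\eta$ is skew-symmetric, so $\|\mathbf H^{-1}\|\le1/\eta$. Explicitly,

$$\mathbf H^{-1}=\begin{pmatrix}\eta(HH^T+\eta^2)^{-1}&-H(H^TH+\eta^2)^{-1}\\(H^TH+\eta^2)^{-1}H^T&\eta(H^TH+\eta^2)^{-1}\end{pmatrix}.\tag{15}$$

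Let $\operatorname{tr}_2$ replace each of the four blocks of a matrix by its trace. Let $\Sigma_i$ be the $2\times2$ principal submatrix of $\mathbf H^{-1}$ belonging to feature $i$. By exchangeability and (15),

$$\Sigma:=\mathbb E\Sigma_i=\frac1N\mathbb E\operatorname{tr}_2\mathbf H^{-1}=\begin{pmatrix}\alpha&-s\\s&\alpha\end{pmatrix},\qquad\Sigma^{-1}=\begin{pmatrix}\omega&\kappa\\-\kappa&\omega\end{pmatrix},$$

where $\alpha>0$ and $(\omega,\kappa)=(\alpha,s)/(\alpha^2+s^2)$. By Jensen's inequality, $\alpha=\eta\,\mathbb E\|\mathbf H^{-1}e_1\|^2\ge\eta(\alpha^2+s^2)$. Hence $\omega\ge\eta$.

Applying $\frac1N\mathbb E\operatorname{tr}_2$ to $\mathbf H\mathbf H^{-1}=I$ gives the exact identity

$$\Lambda\Sigma+\tfrac1N\operatorname{tr}_2(\mathbf B\,\mathbb E\mathbf V)=I_2 .\tag{16}$$

**Step 2: removing one feature.** Let $\mathbf z_i=N^{-1/2}I_2\otimes z_i$, and let $\mathbf V_i$ be $\mathbf V$ computed without feature $i$. Block inversion gives

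$$\Sigma_i^{-1}=\Lambda+\mathbf z_i^T(\mathbf B-\mathbf B\mathbf V_i\mathbf B)\mathbf z_i,\tag{17}$$

$$\mathbf V-\mathbf V_i=(I-\mathbf V_i\mathbf B)\,\mathbf z_i\Sigma_i\mathbf z_i^T(I-\mathbf B\mathbf V_i),\qquad\mathbf V=\sum_i\mathbf z_i\Sigma_i\mathbf z_i^T(I-\mathbf B\mathbf V_i).\tag{18}$$

Here $\|\Sigma_i\|\le1/\eta$, $\|\mathbf V_i\|\le\|Z\|^2/\eta$, and $\mathbf V_i$ is independent of $z_i$.

Let $w,w'$ be deterministic unit vectors, and let $\mathbf C$ be a deterministic matrix of bounded norm. By (7) and the first identity in (18), removing one feature changes each of $w^T\mathbf Vw'$ and $\frac1N\operatorname{Tr}(\mathbf C\mathbf V)$ by $\tilde O(1/N)$ in $L^2$. By the Efron–Stein inequality, both have variance $\tilde O(1/N)$. The same holds with $\mathbf V_i$ in place of $\mathbf V$.

Together with (6) and (17), this shows that each entry of $\Sigma_i^{-1}$ has variance $\tilde O(1/N)$. For an independent copy $\Sigma_i'$, we have $\|\Sigma_i-\Sigma_i'\|\le\eta^{-2}\|\Sigma_i^{-1}-\Sigma_i'^{-1}\|$. Therefore $\Sigma_i-\Sigma$ is $\tilde O(N^{-1/2})$ in $L^2$.

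Now replace $\Sigma_i$ by $\Sigma$ in the second identity in (18). By Cauchy–Schwarz and (7), this changes $\mathbb E[w^T\mathbf Vw']$ by $\tilde O(N^{-1/2})$, uniformly in $w,w'$. Consequently, in operator norm,

$$\mathbb E\mathbf V=(\Sigma\otimes I_p)(I-\mathbf B\,\mathbb E\mathbf V)+o(1).\tag{19}$$

If $\|\Sigma\|\le1/(2\beta)$, then (19) gives $\|\mathbb E\mathbf V\|\le2\|\Sigma\|+o(1)$, and (16) gives $1\le4\beta^2\|\Sigma\|+o(1)$. Since $\Sigma$ is a multiple of a rotation, in all cases $\|\Sigma^{-1}\|\le5\beta^2$ for large $N$. Using $\omega\ge\eta$, we can now solve (19):

$$\mathbb E\mathbf V=(\Sigma^{-1}\otimes I_p+\mathbf B)^{-1}+o(1).\tag{20}$$

This inverse is given by (15), with $(H,\eta)$ replaced by $(B_\kappa,\omega)$, where $B_\kappa=B+\kappa$.

**Step 3: bounded weights make $\omega$ small.** On the event $\|\hat\theta\|\le R$,

$$h^T\mathbf V_{11}h=\eta\,\hat\theta^TH^T(HH^T+\eta^2)^{-1}H\hat\theta\le\eta R^2 .$$

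Pass to a subsequence on which this event has probability bounded below. The left side has vanishing variance, so (20) yields

$$\omega\,h^T(B_\kappa B_\kappa^T+\omega^2)^{-1}h\le\eta R^2+o(1).$$

We have $\|B_\kappa B_\kappa^T+\omega^2\|=\|\Sigma^{-1}\otimes I_p+\mathbf B\|^2\le36\beta^4$. Thus, for large $N$,

$$\eta\le\omega\le37\beta^4R^2\eta .\tag{21}$$

**Step 4: the approximate root.** Put $D=(B_\kappa^TB_\kappa+\omega^2)^{-1}$ and $Y=BDB_\kappa^T$. By (20), the first row of (16) reads

$$\eta\alpha+\lambda s+\tfrac1N\operatorname{Tr}Y=1+o(1),\qquad\lambda\alpha-\eta s+\tfrac\omega N\operatorname{Tr}(BD)=o(1).$$

Recall that $\omega\alpha+\kappa s=1$ and $\kappa\alpha=\omega s$. Combining the two equations with coefficients $(1,-\kappa/\omega)$, and then with $(\kappa,\omega)$, gives

$$\tfrac1N\operatorname{Tr}(BDB^T)=1-\frac\eta\omega+o(1),\qquad\kappa\Big(1-\frac{\operatorname{Tr}Y}N\Big)=\lambda+\frac{\omega^2}N\operatorname{Tr}(BD)+o(1).$$

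Since $YY^T\preceq BDB^T$, the first equation and (21) give $\|Y\|_F^2/N\le1-1/(40\beta^4R^2)$ for large $N$.

Next, $YB_\kappa-B=-\omega^2BD$ and $\omega^2\|BD\|_F^2\le\operatorname{Tr}(BDB^T)\le N$. Hence

$$\|YB_\kappa-B\|_F\le\omega\sqrt N,\qquad\Big|\kappa\Big(1-\frac{\operatorname{Tr}Y}N\Big)-\lambda\Big|\le\omega\sqrt\beta+o(1).$$

Also $|\kappa|\le5\beta^2$. By (21), a diagonal subsequence with $\eta\downarrow0$ has all the required properties. ∎

## Appendix C: Remaining Proofs

*Proof of Lemma 4.1.* For a locally Lipschitz function $f$ of a standard Gaussian vector and $r\ge2$, we have $\|f-\mathbb Ef\|_{L^r}\le C\sqrt r\,\|\,\|\nabla f\|\,\|_{L^r}$ (Pisier, 1986). We may take $Y$ symmetric. The map $w\mapsto x$ is $\ell$-Lipschitz. Applying the inequality to $x^TYx$, and then to $\|Yx\|$, gives

$$\|x^TYx-\operatorname{Tr}(KY)\|_{L^{2q}}\le C\sqrt q\,\ell\,\big\|\,\|Yx\|\,\big\|_{L^{2q}}\le Cq\big(\ell\|YK^{1/2}\|_F+\ell^2\|Y\|\big).$$

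Each term in the last bracket is at most $\|\Gamma^{1/2}Y\Gamma^{1/2}\|_F$ for $\Gamma=K+\ell^2I$. If $K\succeq c\ell^2I$, then $\Gamma\preceq(1+1/c)K$, which gives the second claim. ∎

*Proof of Proposition 5.3.* We have $B+B^T\succeq0$. For $\kappa>0$, it follows that $\|(B+\kappa)^{-1}\|\le1/\kappa$. Writing $w=(B+\kappa)v$, we get

$$w^TT_Kw=\|Bv\|^2+\kappa\,v^TBv\ge\|T_Kw\|^2 .$$

Thus $\|T_K\|\le1$ and $\|T_K\|_F^2\le\operatorname{Tr}T_K\le\|B\|_*/\kappa$.

The left side of the equation in (3) is therefore at most $\lambda$ at $\kappa=\lambda$, and at least $\lambda$ at $\kappa=\lambda+\|B\|_*/N$. By continuity, there is a root between these values. At this root, $\rho\le\frac1N\operatorname{Tr}T_K=1-\lambda/\kappa$ and $\rho\le\operatorname{rank}(A)/N$.

The last claim follows from the identity

$$2n\,v^TAv=\sum_j(v_{s_j}-\gamma v_{s_j'})^2+\sum_s\big(c(s)-\gamma^2c'(s)\big)v_s^2 .\qquad∎$$

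*Proof of Corollary 5.4.* Multiply $A$, $b$, $\lambda$ and $\kappa$ by $m$. This leaves $\hat v$, $T$ and $u$ unchanged, and now $\lambda\gtrsim1$. Take $\Gamma=K+\ell^2I$, increasing $\ell$ to a fixed positive constant. The hypotheses on the features give $\operatorname{Tr}K=O(m)$.

*The data.* We have $(1-\gamma)\,m\,c(s)/n\le A_{ss}\le\xi_+$, so $\|b\|=O(\sqrt m)$. The off-diagonal part $A'$ of $A$ has non-positive entries, so $\|A'\|\le\|A'+A'^T\|\le2\xi_+$. Hence $\|A\|\le3\xi_+$.

Since $A$ vanishes outside the visited block, $\|Av\|^2\le\alpha\,v^TAv$ for all $v$, with $\alpha=9\xi_+^2/\xi_-$. Also $\|B\|_*\le\|A\|\operatorname{Tr}K=O(N)$. Proposition 5.3 now gives a stable root with $\kappa\gtrsim1$ and $g\gtrsim1$.

*The matrix $T$.* Put $\Gamma_0=K+(\kappa/\alpha)I$. For $w=(KA+\kappa)v$, we have $Tw=Av$ and $w^TTw\ge(Tw)^T\Gamma_0(Tw)$. Hence $\|\Gamma_0^{1/2}T\Gamma_0^{1/2}\|\le1$. Since $\Gamma\preceq C\Gamma_0$,

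$$\|T_\Gamma\|=O(1),\qquad\|T_\Gamma\|_F^2=O(N),\qquad\|T\Gamma^{1/2}\|+\|\Gamma^{1/2}T\|=O(\kappa^{-1/2}).$$

*The matrix $F$.* Write $b=Av^\circ$ with $\|v^\circ\|\le\|b\|/\xi_-$. Then $u=Tv^\circ$, so $N^{-1/2}\|\Gamma^{1/2}u\|=O(\kappa^{-1/2})$. We have $F=LV$, where

$$V=N^{-1/2}\|\Gamma^{1/2}u\|\,(I-KT)\Gamma^{1/2}.$$

The bounds on $T$ give $\|\Gamma^{-1/2}V\|=O(1)$. The Gaussian Poincaré inequality gives $\Gamma\preceq\bar x\bar x^T+2\ell^2I$, where $\bar x=\mathbb Ex$. Therefore $V=\bar xh^T+V'$ for some $h$ and $V'$ of bounded norm.

Since $A(I-KT)=\kappa T$, we also have $\|AV\|=O(1)$. So the visited rows of $V$ have bounded operator norm, and $\|h\|\,(1+\|\bar x_{\rm in}\|)=O(1)$. It follows that $\|V-\bar x_{\rm out}h^T\|=O(1)$.

All three losses have $\|L\|_F\le2$. Hence $\|F\|=O(\zeta)$ and $\|F\|_F=O(1+\zeta)$. Theorem 5.1 with $\mathcal R=C(1+\overline{\mathcal L})$ gives the rate. For almost sure convergence, take $q$ large and apply the Borel–Cantelli lemma.

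*The three cases.*

1. For the empirical MSBE, $L\bar x_{\rm out}=0$. Column $s$ of $A$ sums to $m(c(s)-\gamma c'(s))/n$, which is $O(\sqrt m)$ in absolute value. Hence $\|L\|^2\le2\max_s(c(s)+\gamma^2c'(s))/n=O(m^{-1/2})$.
2. For the other two losses, stationarity gives $\|Lv\|\le2\|D_\pi^{1/2}v\|$. Comparing diagonal entries in the rescaled Assumption 3 gives $\pi(s)=O(1/m)$ everywhere and $\pi(s)=O(m^{-3/2})$ on unvisited states. Since $\|\bar x\|^2\le\operatorname{Tr}K=O(m)$, we get $\zeta=O(m^{-1/4})$.
3. In the last case, use $\|L\|\le2\max_s\sqrt{\pi(s)}$ and $\max_s\pi(s)\ge1/p$. ∎

*Proof of Corollary 6.1.* Suppose first that (5) has a solution. At this solution, the derivative in $\kappa$ of the left side of the equation is $1-\chi\operatorname{Tr}(T_0^2)>0$. By the implicit function theorem, (3) has a stable root for large $N$, converging to this solution. Its margin is bounded below and $\|T_K\|$ is bounded.

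The matrix $I-KT=\kappa(KA+\kappa)^{-1}$ has bounded condition number. So $r_{\rm eff}\asymp N$ for the losses considered, and Remark 1 gives the rate. For $L=I$ and $y=0$, formula (4) is $O(\|b\|^2)$, which gives the bound on $\|\hat v\|$.

Conversely, suppose that $\|\hat v\|/\|b\|$ does not diverge in probability. Equation (2) implies $\lambda\|\hat\theta\|^2=\hat v^T(b-A\hat v)$, so the hypothesis of Theorem 5.2 holds for some $R$. Let $(\kappa,Y)$ be given by that theorem, and let $Y_0$ be the average of the $k$ diagonal blocks of $Y$. Then

$$k\operatorname{Tr}Y_0=\operatorname{Tr}Y,\qquad k\|Y_0\|_F^2\le\|Y\|_F^2,\qquad k\|Y_0(B_0+\kappa)-B_0\|_F^2=o(N).$$

The pairs $(\kappa,Y_0)$ are bounded, and any limit point satisfies

$$Y_0(B_0+\kappa)=B_0,\qquad\kappa(1-\chi\operatorname{Tr}Y_0)=\lambda,\qquad\chi\|Y_0\|_F^2<1 .$$

Since $\lambda>0$, we have $\kappa\ne0$. The identity $(I-Y_0)(B_0+\kappa)=\kappa I$ then shows that $B_0+\kappa$ is invertible. Thus $Y_0=T_0$, and $\kappa$ solves (5). ∎
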